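# WHEN IS REFINEMENT NECESSARY? THE ERROR EXPONENT OF AFFINITY-GUIDED PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact-recovery algorithms for geometric community detection propagate labels from a seed and then repair them in a refinement sweep. Ordering the propagation by affinity information was recently observed to leave far fewer errors to repair. We determine how many. In the Geometric Hidden Community Model with intensity $\lambda$ in dimension $d\ge2$, we identify a constant $\Gamma$ through a variational problem over regions that are hard to enter. If $\lambda\Gamma<1$, every schedule that selects a vertex before reading its edges makes at least $n^{1-\lambda\Gamma-o(1)}$ errors. The greedy affinity schedule, started from a slightly enlarged seed, attains this exponent, and it makes no error at all if $\lambda\Gamma>1$. For balanced symmetric models we solve the variational problem in two regimes. With strong witnesses, propagation alone reaches the information-theoretic threshold. With weak witnesses, it needs up to twice that intensity. In the plane we exhibit a third regime between the two. The analysis also removes the quantitative witness-connectivity condition from the recovery guarantee of the affinity algorithm.

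## 1 INTRODUCTION

Efficient methods for recovering communities in spatial graphs share one design. They label a small seed, propagate outward, and finally relabel each vertex from its entire neighborhood. In the Geometric Hidden Community Model (GHCM), the sharp intensity threshold $\lambda_{\rm IT}$ comes from this last step. Propagation is only required to be locally accurate.

Hoeneveld et al. (2026) and Anonymous (2027) made the propagation order part of the design. Their Algorithm A always labels next the vertex with the most affinity information. In the experiments of the latter paper it makes up to 27 times fewer propagation errors than a spatial sweep, and the gain grows with the information carried by one witness. The existing guarantees do not detect this effect, since they are the same for the adaptive rule and for block propagation. We therefore ask: how many errors does the affinity order make, can another order do better, and when does it make refinement unnecessary?

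**The issue: each edge is used only once.** During propagation, an edge informs only its later endpoint. On average, a vertex thus sees half of its neighborhood, whatever the order. A schedule can postpone a poorly informed vertex until it sees more. But it cannot postpone all vertices of a poorly informed region past one another, because one of them has to go first.

**Our approach: find the regions that are hardest to enter.** We describe such a region by its shape and by the vertex densities around it, and call this pair a *pocket*. Its *cost* measures how rarely it occurs. Its *level* is the information available at its best entry point. The smallest sum of the two is the exponent $\Gamma$.

This leads to four results.

- **The optimal error exponent.** The greedy affinity order attains $\Gamma$, and no predictable schedule does better, even if it is told each true label after guessing it (Theorem 5).
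- **A sharp threshold without refinement.** Predictable propagation has exact-recovery threshold $1/\Gamma$, which always lies in $[\lambda_{\rm IT},2\lambda_{\rm IT})$ (Corollary 7).
- **Three regimes.** In balanced symmetric models, $\Gamma$ is set by a flat front for weak witnesses and by single vertices for strong witnesses. In the plane, finite droplets can dominate both (Theorem 8). With three or more communities, orders that use only the locations never reach $\lambda_{\rm IT}$ (Proposition 10).
- **Recovery without witness connectivity.** With refinement, Algorithm A succeeds for every $\lambda>\lambda_{\rm IT}$ once its seed is correct. For $d\ge2$ this answers the first open question of Anonymous (2027).

**Related work**

Chen et al. (2016) combined propagation and refinement on graphs with locality, and Gaudio et al. (2024) did so for the geometric block model. The GHCM and its threshold are due to Gaudio et al. (2025) and Gaudio & Jin (2026), building on the divergence of Abbe & Sandon (2015). Gaudio & Guan (2025) use a data-driven order of blocks. The geometric analyses bound the propagation errors by a constant per occupied block or per neighborhood. They neither identify an exponent nor compare schedules.

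The affinity order is a relative of the maximum adjacency order of Nagamochi & Ibaraki (1992). The feedback allowed in our lower bound is that of self-directed learning (Goldman & Sloan, 1994).

The closest work in technique is by Falgas-Ravry & Sarkar (2021), on bootstrap percolation in planar random geometric graphs. They show that, below the flat-front threshold, a large infected ball spreads and leaves only small islands. They also derive an obstruction to full percolation by optimizing over symmetric islands, and conjecture that it is sharp. We borrow their island picture and the idea of examining two extreme points of an island. Our bounds match because we optimize over all shapes; we do not settle their conjecture.

## 2 MODEL, ALGORITHM AND RECOVERY GUARANTEES

Write $L=\log n$, where $n$ is a real parameter, and measure lengths in units of $L^{1/d}$. Let $B(x,s)$ denote the closed ball of radius $s$ about $x$. We abbreviate "with probability $1-o(1)$" to w.h.p.

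**Definition 1 (GHCM).** Fix $d\ge2$, $\lambda,r>0$, and a set $Z$ of $k\ge2$ labels with priors $\pi_c>0$. On the $d$-dimensional torus of volume $n/L$, let $V_c$, $c\in Z$, be independent Poisson processes of intensities $\lambda\pi_cL$. Put $V=\bigcup_cV_c$ and $\sigma^*=c$ on $V_c$. Vertices at distance at most $r$ are *neighbors*. Each pair of neighbors carries a conditionally independent weight $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$, where $P_{ab}(y)=P_{ba}(y)$ has density $p_{ab}(\cdot\,;y)$. The locations and weights are observed.

Labels are to be recovered up to a *permissible* permutation, meaning one that preserves the priors and the weight distributions. With $\phi_t(P,Q)=\int p^tq^{1-t}$, define for $y\in\mathbb R^d$

$$K^t_{ab,c}(y):=-\log\phi_t\big(P_{ac}(\|y\|),P_{bc}(\|y\|)\big)\quad\text{if }\|y\|\le r,$$

and $K^t_{ab,c}(y):=0$ otherwise. Throughout, $T$ is either $\{1/2\}$ or $[0,1]$. We write the subscript $1/2$ in the first case and omit it in the second. For $\theta>0$ let

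$$D_T(\theta):=\min_{a\ne b}\max_{t\in T}\sum_c\pi_c\int\big(1-e^{-\theta K^t_{ab,c}}\big),\qquad D:=D(1).$$

Then $\lambda_{\rm IT}=1/D$ is the Chernoff–Hellinger threshold. Exact recovery is impossible for $\lambda<\lambda_{\rm IT}$ (Gaudio & Jin, 2026, Theorem 1).

**Assumption 1.** We have $D>0$, and there is $\rho<\infty$ such that $|\log(p_{ab}(x;y)/p_{a'b'}(x;y))|\le\rho$ for all labels, all $x$, and all $y\le r$.

This assumption is in force throughout. It implies that $K^t_{ab,c}$ takes values in $[0,\rho]$ and is smooth, concave and $\rho$-Lipschitz in $t$.

**Definition 2 (Affinity information).** For a set $S\subseteq V$ with labeling $\hat\sigma$, and $u\notin S$, let

$$\mathcal I_S(u):=\min_{a\ne b}\max_{t\in T}\sum_{v\in S}K^t_{ab,\hat\sigma(v)}(v-u).$$

We write $\bar{\mathcal I}_S(u)$ for the same quantity computed from the true labels.

The choice $T=[0,1]$ is the score of Hoeneveld et al. (2026), and $T=\{1/2\}$ is that of Anonymous (2027). We recall their algorithm and add one optional step. Ties are broken by a fixed rule.

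> **Algorithm A** Affinity-guided recovery
>
> **Phase I.** Label the vertices in $[-r,r]^d$ by maximum a posteriori estimation.
>
> *Optional enlargement.* Label the remaining vertices in $B(0,\log L)$ in order of distance from the origin, each by maximum likelihood from its labeled neighbors.
>
> **Phase II.** Let $S$ be the current labeled set. While some unlabeled vertex has a neighbor in $S$, select such a vertex $u$ maximizing $\mathcal I_S(u)$, and label it by maximum likelihood from its neighbors in $S$.
>
> **Phase III.** Relabel every vertex by maximum likelihood, using the Phase II labels of all its neighbors.

Let $\mathcal E$ be the number of vertices that are wrong or unlabeled at the end of propagation, minimized over permissible permutations. We compare Phase II with the following class of procedures.

**Definition 3 (Predictable scheme).** The scheme starts from a seed in $V\cap B(0,L)$, chosen without looking at labels or weights. Let $S_i$ be the set processed before step $i$, including the seed. Let $\mathcal G_i$ be generated by $V$, independent auxiliary randomness, the earlier choices, the *true* labels on $S_i$, and the weights within $S_i$. At step $i$ the scheme selects a $\mathcal G_i$-measurable vertex $u_i\notin S_i$. It then labels $u_i$ irrevocably, using $\mathcal G_i$ and the weights between $u_i$ and $S_i$.

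This class contains Phase II, block propagation, and all five selection rules tested by Anonymous (2027).

For relative densities $g=(g_c)_{c\in Z}$, the continuum version of the score is

$$\Psi_T(x;g):=\min_{a\ne b}\max_{t\in T}\sum_c\pi_c\int K^t_{ab,c}(y-x)\,g_c(y)\,dy.$$

A single function in place of $g$ is used for every $c$. Put $h(z)=z\log z-z+1$.

**Definition 4 (Pocket).** A pocket consists of a nonempty compact set $U\subset\mathbb R^d$ and measurable functions $f_c:\mathbb R^d\to[0,1]$ that equal $1$ outside a bounded set. Define

$$\operatorname{cost}(f):=\sum_c\pi_c\int h(f_c),\qquad \operatorname{level}_T(U,f):=\sup_{x\in U}\Psi_T(x;f\mathbf 1_{U^c}),$$

$$\Gamma_T:=\inf_{(U,f)}\big\{\operatorname{cost}(f)+\operatorname{level}_T(U,f)\big\}.\tag{1}$$

For a unit vector $e$, let $F_T(R):=\Psi_T(0;\mathbf 1_{B(Re,R)})$ be the score on the boundary of a labeled ball. It is positive for $R\ge r$, since that ball contains a fixed fraction of every sphere about $0$ of radius at most $r$. As $R\to\infty$, it increases to the *flat-front* value

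$$F_T:=\frac12\min_{a\ne b}\max_{t\in T}\sum_c\pi_c\int K^t_{ab,c}.$$

**Theorem 5 (Error exponent).** *Fix $\lambda>0$ and $\varepsilon>0$.*

*(a) If $\lambda\Gamma<1$, every predictable scheme has $\mathcal E\ge n^{1-\lambda\Gamma-\varepsilon}$ w.h.p.*

*(b) Fix $R\ge r$, and start Phase II from the true labels on a deterministic region containing $B(0,R)$. Then w.h.p.*

$$\mathcal E\le n^{1-\lambda\min\{\Gamma_T,\,F_T(R)\}+\varepsilon}.$$

*(c) In the setting of (b), if $\lambda>\lambda_{\rm IT}$, then Phase III returns $\sigma^*$ w.h.p.*

**Proposition 6 (Explicit bounds).** *We have $D/2<D(1/2)\le\Gamma\le\min\{F,D\}$. Moreover, every pocket satisfies $\operatorname{cost}+4\operatorname{level}_T\ge D$, for both choices of $T$.*

The optional enlargement makes no error w.h.p. (Lemma 16), so it allows any fixed $R$ in Theorem 5(b). This gives the following threshold.

**Corollary 7 (Sharp threshold without refinement).** *Let $\lambda_{\rm prop}:=1/\Gamma$, so that $\lambda_{\rm IT}\le\lambda_{\rm prop}<2\lambda_{\rm IT}$. Suppose that Phase I is correct w.h.p., that the seed is enlarged, and that $\Gamma_T=\Gamma$, which is automatic for $T=[0,1]$.*

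- *If $\lambda>\lambda_{\rm prop}$, Phase II alone achieves exact recovery.*
- *If $\lambda<\lambda_{\rm prop}$, Phase II makes $n^{1-\lambda/\lambda_{\rm prop}+o_{\mathbb P}(1)}$ errors, and no predictable scheme achieves a smaller exponent.*

We next evaluate $\Gamma$. A model is *symmetric* if $P_{aa}=P_{\rm in}$ and $P_{ab}=P_{\rm out}$ for all $a\ne b$. We call it *balanced* if its two smallest priors are equal, or if $\phi_t(P_{\rm in},P_{\rm out})=\phi_{1-t}(P_{\rm in},P_{\rm out})$ for all $t$ and all distances. This covers uniform priors, and it covers $\mathrm{Ber}(p)$ against $\mathrm{Ber}(1-p)$ with any priors. In a symmetric model, let $\pi_{\rm wit}$ be the sum of the two smallest priors, and put $K:=K^{1/2}_{ab,a}$.

**Theorem 8 (Three regimes).** *In a balanced symmetric model,*

$$\Gamma_{1/2}=\Gamma,\qquad F=\frac{\pi_{\rm wit}}2\int K,\qquad D=\pi_{\rm wit}\int(1-e^{-K}).$$

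*Write $K=\beta K_0$ for a fixed radial profile $K_0$ with values in $[0,1]$. There are $0<\beta_1\le\beta_2<\infty$, depending only on $K_0$, such that the following hold.*

*(i) Weak witnesses: if $\beta\le\beta_1$, then $\Gamma=F$.*

*(ii) Strong witnesses: if $\beta\ge\beta_2$, then $\Gamma=D$, that is, $\lambda_{\rm prop}=\lambda_{\rm IT}$. For $K_0=\mathbf 1_{B(0,r)}$ one may take $\beta_2=4\log3$ in every dimension $d\ge2$.*

*(iii) Droplets: let $d=2$ and $K_0=\mathbf 1_{B(0,r)}$, and let $\beta_*\approx1.594$ be the positive root of $\beta/2=1-e^{-\beta}$. If $\pi/2<\beta\le\beta_*$, then $\Gamma<\min\{F,D\}$.*

Since $D/F\to2$ as $\beta\to0$, the factor $2$ in Corollary 7 cannot be improved.

**Example 9.** The three-community benchmark of Anonymous (2027) has $P_{\rm in}=\mathrm{Ber}(0.8)$ and $P_{\rm out}=\mathrm{Ber}(0.2)$, so $\phi_{1/2}=0.8$. Proposition 6 gives

$$1.79<\frac{0.4}{\log1.25}\le\frac{\lambda_{\rm prop}}{\lambda_{\rm IT}}\le1+\sqrt{0.8}<1.90.$$

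On this model every predictable schedule needs refinement until well above $\lambda_{\rm IT}$.

## 3 INTERPRETATION AND COMPARISON

**Initialization.** Theorem 5 does not depend on how the seed labels are found. Anonymous (2027, Proposition 13 and the argument following it) proves that Phase I is correct w.h.p., up to a permissible permutation, under Assumption 1 and two further conditions:

1. For some $\Phi<1$ and almost all sufficiently small $y$, we have $\phi_{1/2}(P_{bc}(y),P_{aa}(y))\le\Phi$ for all $a$ and all $b\ne c$.
2. The intensity exceeds a witness-connectivity threshold $\lambda_{\rm wit}$. This threshold is finite exactly when every pair $a\ne b$ has a label $c$ with $P_{ac}(y)\ne P_{bc}(y)$ almost everywhere on some interval.

In our units, the seed problem depends on $(\lambda,n)$ only through $\lambda\log n$. Their conclusion therefore holds for every $\lambda>0$ as soon as $\lambda_{\rm wit}<\infty$. A permissible permutation does not change the joint law of labels and data, so Theorem 5 applies to each of the finitely many permuted seeds. Part (c) with $R=r$ then shows that the unmodified Algorithm A succeeds for $\lambda_{\rm IT}<\lambda\le\lambda_{\rm wit}$, the "Region B" left open in that paper.

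**When Phase III can be deleted.** In Theorem 8, $F_{1/2}(r)$ is linear in $\beta$, while $D$ stays bounded. For large $\beta$ the enlargement is thus unnecessary. Given a correct seed, Algorithm A without Phase III then achieves exact recovery for every $\lambda>\lambda_{\rm IT}$. In the other direction, for $\lambda<\lambda_{\rm prop}$ no refinement limited to $n^{o(1)}$ label changes can rescue a predictable scheme.

**Why the order should follow the witnesses.** The nearest-first, informative-degree and random controls of Anonymous (2027) select vertices without looking at labels. All such rules obey a stronger lower bound.

**Proposition 10 (Orders that ignore the labels).** *In a balanced symmetric model, let*

$$F_{\rm loc}:=-\frac12\int\log\big(1-\pi_{\rm wit}(1-e^{-K})\big).$$

*Consider a predictable scheme whose order depends only on $V$ and auxiliary randomness. If $\lambda F_{\rm loc}<1$, then $\mathcal E\ge n^{1-\lambda F_{\rm loc}-\varepsilon}$ w.h.p. for every $\varepsilon>0$. If $k\ge3$, then $F_{\rm loc}<\min\{F,D\}$.*

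For $k\ge3$, in both the weak and the strong regime, there is hence an interval of intensities on which the affinity order makes no error and every such control makes polynomially many.

## 4 PROOF OVERVIEW

**Lower bound.** A pocket occurs at about $n^{1-\lambda\operatorname{cost}}$ places. At each of them, the first vertex selected inside $U$ is mislabeled with probability at least about $n^{-\lambda\operatorname{level}}$ (Appendix C).

**Upper bound.** When the greedy rule accepts a low score, all unlabeled vertices have low scores at once. Below the flat-front value, we can slide a labeled ball through the torus and so confine the unlabeled set to bounded islands. Each occupied island yields a pocket of low level, which must have high cost and is therefore rare (Appendix B).

**The variational problem.** Averaging the level over a probability measure on $U$ eliminates $f$. For strong witnesses, a few extreme points of $U$ suffice. For weak witnesses we take the extreme point in a uniformly random direction. Where its law concentrates, $U$ has a corner, and the extra information at the corner compensates for the concentration (Appendix D).

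## 5 DISCUSSION AND OPEN PROBLEMS

The affinity order has the best error exponent among predictable schedules, and in balanced symmetric models strong witnesses make refinement redundant. Our lower bound does not cover rules that read a vertex's edges before selecting it. Three questions about Algorithm A itself remain. Is the seed enlargement needed for weak witnesses? Can the fixed exponent $t=1/2$ be suboptimal in unbalanced models? And for $K_0=\mathbf 1_{B(0,r)}$, does the droplet regime disappear when $d\ge3$?

## A PRELIMINARIES

Constants may depend on all fixed parameters, but not on $n$. Subsets of the torus of bounded diameter are identified with subsets of $\mathbb R^d$.

For $N\sim\mathrm{Poisson}(\mu)$ and $z\in[0,1]$, Chernoff's bound and Stirling's formula give

$$e^{-\mu h(z)-O(\log\mu)}\le\mathbb P(N\le z\mu)\le e^{-\mu h(z)}.\tag{2}$$

The lower bound is used for fixed $z$ as $\mu\to\infty$. The Poisson upper tail and the Mecke equation (Last & Penrose, 2018, Theorem 4.1) give a constant $C_0$ such that w.h.p.

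$$|V|=(1+o(1))\lambda n,\qquad |V\cap B(u,2r)|\le C_0L\quad\text{for all }u\in V.\tag{3}$$

Suppose $N$ counts the occurrences in an adapted sequence of events whose conditional probabilities given the past are $q_i$. Then for $x,y>0$,

$$\mathbb P\Big(N\ge x,\ \sum q_i\le y\Big)\le\frac yx,\qquad \mathbb P\Big(N\le\frac y2,\ \sum q_i\ge y\Big)\le e^{-y/8}.\tag{4}$$

For the first bound, stop just before $\sum q_i$ exceeds $y$ and use Markov's inequality. For the second, use the supermartingale $\exp\big(-N_j+(1-e^{-1})\sum_{i\le j}q_i\big)$, where $N_j$ is the count after $j$ steps.

The next lemma is the tilting argument of Shannon et al. (1967).

**Lemma 11 (Testing).** *Let $P,Q$ be product measures with $N$ factors, each with log-likelihood ratio bounded by $\rho$. Then $\int\min(p,q)\ge e^{-\rho\sqrt N}\min_{t\in[0,1]}\phi_t(P,Q)$.*

*Proof.* We may assume $P\ne Q$, so the minimizing $t$ is interior. Let $\Lambda=\log(p/q)$. Under the product measure with density $p^tq^{1-t}/\phi_t$, the variable $\Lambda$ has mean zero and variance at most $N\rho^2$. Integrate $\min(p,q)\ge p^tq^{1-t}e^{-|\Lambda|}$ and apply Jensen's inequality. □

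**Lemma 12 (From counts to scores).** *For every $\varepsilon>0$ there is $\eta\in(0,1]$ such that the following holds w.h.p., simultaneously for all choices of:*

- *$u\in V$, $S\subseteq V\setminus\{u\}$ and $x\in B(u,\eta)$;*
- *measurable densities $g_c$ with values in $[0,1]$;*
- *a finite family of disjoint measurable sets $Q$ of diameter at most $\eta$ that covers $B(x,r+1)$.*

*If $|S\cap V_c\cap Q|\ge\lambda\pi_cL\int_Qg_c$ for all $c$ and $Q$, then $\bar{\mathcal I}_S(u)\ge(\lambda\Psi_T(x;g)-\varepsilon)L$. If all the count inequalities are reversed, then $\bar{\mathcal I}_S(u)\le(\lambda\Psi_T(x;g)+\varepsilon)L$.*

*Proof.* Fix $\delta>0$. Take a fine grid of values of $t$ and approximate the corresponding kernels in $L^1$. This gives finitely many continuous functions $K'$ and an envelope $G$, all supported in $B(0,r)$ with values in $[0,\rho]$, such that $\int G\le\delta$ and every $K^t_{ab,c}$ is pointwise within $G$ of some $K'$.

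Put $\theta=6/\varepsilon$. For a fixed point $u$ and small $\delta$,

$$\mathbb P\Big(\sum_{v\in V}G(v-u)\ge\frac{\varepsilon L}3\Big)\le\exp\big(-2L+\lambda L\theta e^{\theta\rho}\delta\big)\le n^{-3/2}.$$

By the Mecke equation, w.h.p. $\sum_{v\ne u}G(v-u)<\varepsilon L/3$ for every $u\in V$. The rest of the proof is deterministic.

Take also $\lambda\delta\le\varepsilon/3$, and fix $a,b,t$. Replacing the kernels by their approximants changes the sum in $\bar{\mathcal I}_S(u)$ by at most $\varepsilon L/3$. The same holds for the corresponding expression in $\lambda L\Psi_T(x;g)$.

Let $\omega$ bound the oscillation of the approximants over distance $2\eta$, and choose $y_Q\in Q$. For $v,y\in Q$, both $K'(v-u)$ and $K'(y-x)$ lie between $(K'(y_Q-x)-\omega)_+$ and $K'(y_Q-x)+\omega$. The count inequalities therefore give the required comparison for the approximants, with error at most $2\lambda L\omega|B(0,r+2)|$. This is at most $\varepsilon L/3$ for small $\eta$. Finally, take the maximum over $t$ and the minimum over $a\ne b$. □

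## B PROPAGATION PROOF

### B.1 Stuck sets

Fix $R\ge r$ and $0\le s<\lambda F_T(R)$. Call a set $A\subseteq V\setminus B(0,R)$ *$s$-stuck* if $\bar{\mathcal I}_{V\setminus A}(u)\le sL$ for every $u\in A$. Scores increase with the labeled set, so a union of $s$-stuck sets is $s$-stuck. Let $A_s$ be the largest one.

Partition the torus into congruent half-open cubes, called *cells*, with diameter in $[\eta/2,\eta]$. Call a cell $Q$ *thin* if $|V_c\cap Q|<(1-\zeta)\lambda\pi_cL|Q|$ for some $c$. By (2), cells are thin independently, each with probability at most $n^{-\alpha}$ for some $\alpha=\alpha(\eta,\zeta)>0$.

**Lemma 13 (Tangent ball).** *For sufficiently small $\eta,\zeta>0$, the following holds w.h.p. Let $u\in V$ and $\|z-u\|=R$. Suppose that no thin cell has its center in $B(z,R)$, and that $S\subseteq V\setminus\{u\}$ contains all vertices in the interior of $B(z,R)$. Then $\bar{\mathcal I}_S(u)>sL$.*

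*Proof.* Put $g=(1-\zeta)\mathbf 1_{B(z,R-2\eta)}$. A cell meeting the support of $g$ lies in the interior of $B(z,R)$ and is not thin. Hence Lemma 12 applies with $x=u$. Use it with tolerance $(\lambda F_T(R)-s)/2$, and note that $\Psi_T(u;g)\to F_T(R)$ as $\eta,\zeta\to0$. □

**Lemma 14 (Islands).** *There is a constant $R_1$ such that w.h.p. $A_s$ is covered by balls of radius at most $R_1$ whose mutual distances exceed $r+3$.*

*Proof.* Take $\eta,\zeta$ as in Lemma 13. Put $w=r+3$, $M=\lceil1/\alpha\rceil$ and $R_1=2M(R+w)$. There are $O(n)$ ways to choose $M+1$ cells centered in a common ball of radius $R_1$. So w.h.p. no such ball contains the centers of more than $M$ thin cells. Also, w.h.p. no thin cell is centered in $B(0,2R_1)$.

Place a ball of radius $R$ at the center of each thin cell. While two balls are within distance $w$, replace them by a smallest ball containing both. By induction, a ball formed from $j$ original balls has radius at most $j(R+w)-w$. At the first merger with $j>M$ we would have $j\le2M$, giving a ball of radius at most $R_1$ with more than $M$ thin centers. Hence this never happens. The final balls, which we call *islands*, have the stated radii and separation, and they avoid the origin.

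The complement $O$ of the islands is connected, since for $d\ge2$ a path can detour around each island along a slightly larger sphere. Suppose $A_s\ne\emptyset$. If $z\in O$ had $\operatorname{dist}(z,A_s)=R$, then Lemma 13 with $S=V\setminus A_s$ would contradict the definition of a stuck set. But $0\in O$ and $\operatorname{dist}(0,A_s)>R$. By continuity, $\operatorname{dist}(\cdot,A_s)>R$ throughout $O$. Thus $A_s$ lies in the islands. □

**Proposition 15 (Stuck sets are small).** *For every $\varepsilon>0$, w.h.p.*

$$|A_s|\le n^{1-J+\varepsilon},\qquad J:=\max\{\lambda\Gamma_T-s,\ \lambda D-4s\}.$$

*Proof.* Take $R_1$ from Lemma 14, and take cells small enough for Lemma 12 with tolerance $\varepsilon/8$. The *window* of a cell $Q_0$ consists of the cells within distance $R_1+r+2$ of $Q_0$. Its empirical density is

$$f_c:=\min\Big\{1,\frac{|V_c\cap Q|}{\lambda\pi_cL|Q|}\Big\}\quad\text{on each cell }Q\text{ of the window},$$

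with $f_c:=1$ elsewhere. The variable $\lambda L\operatorname{cost}(f)$ is a sum of boundedly many independent terms, one for each cell and label. By (2), each term exceeds $y$ with probability at most $e^{-y}$. The sum is therefore dominated by a Gamma variable of bounded shape. Call the window *costly* if $\lambda\operatorname{cost}(f)\ge J-\varepsilon/2$. This event has probability at most $n^{-J+\varepsilon/2+o(1)}$.

Let $I$ be an island meeting $A_s$. Let $f$ be the empirical density of the window of the cell containing its center. Let $U$ be the union of the closures of the cells that meet $A_s\cap I$. For $x\in U$, choose $u\in A_s\cap I$ with $\|x-u\|\le\eta$.

Every cell meeting $B(x,r+1)$ belongs to the window and lies within distance $r+3$ of $I$, so it meets no other island. Such a cell is either contained in $U$ or contains no vertex of $A_s$. Lemma 12 therefore applies with $S=V\setminus A_s$ and $g=f\mathbf 1_{U^c}$, and gives

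$$\lambda\Psi_T(x;f\mathbf 1_{U^c})\le s+\varepsilon/8.$$

Hence $\lambda\operatorname{level}_T(U,f)\le s+\varepsilon/8$. By (1) and the last assertion of Proposition 6, the window is costly.

Thus $A_s$ is covered by costly windows. There are $O(n)$ windows, and by (3) each contains $O(L)$ vertices. Markov's inequality for the number of costly windows completes the proof. □

### B.2 Errors in Phase II

*Proof of Theorem 5(b).* Fix $\kappa>0$ with $2\kappa<\lambda F_T(R)$ and $5\kappa\le\varepsilon$. Let $u_i$ be the vertex selected at step $i$, and let $\mathcal I_i$ be its score. Let $\tau$ be the first step at which no unlabeled vertex has score above $\kappa L$. This includes the case that no vertex remains. Before $\tau$, the selected vertex maximizes the score over all unlabeled vertices.

*Step 1: errors do not cluster.* This step follows Anonymous (2027, Lemma 25 and Proposition 26). Condition on $V$, on $\sigma^*$, and on the weights among the labeled vertices. These determine $u_i$, and its weights have not yet been read.

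Suppose $u_i$ has true label $a$ and has $m_i$ wrongly labeled neighbors. Let $\Lambda_b$ be the log-likelihood ratio of $b$ against $a$ computed by the algorithm. A correctly labeled neighbor $v$ contributes the factor $\exp(-K^t_{ba,\hat\sigma(v)}(v-u_i))$ to $\mathbb Ee^{t\Lambda_b}$. By Assumption 1, a wrongly labeled neighbor contributes at most $e^\rho$ times this expression. Choose the best $t\in T$ for each $b$. The conditional error probability then satisfies

$$q_i\le k\exp(\rho m_i-\mathcal I_i).\tag{5}$$

Put $m=\lceil2/\kappa\rceil$. Let $\tau'$ be the first step at whose start some ball $B(v,r)$, $v\in V$, contains more than $m$ errors. For $i<\tau\wedge\tau'$ we have $q_i\le p:=ke^{\rho m}n^{-\kappa}$.

Condition successively at the times when $m+1$ specified vertices are selected. The probability that all of them are mislabeled before $\tau\wedge\tau'$ is at most $p^{m+1}$. By (3),

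$$\mathbb P(\tau'\le\tau)\le2\lambda n(C_0Lp)^{m+1}+o(1)=o(1).$$

Work from now on with $\tau'>\tau$. Up to and including step $\tau$, the scores $\mathcal I$ and $\bar{\mathcal I}$ of any unlabeled vertex differ by at most $\rho m\le\kappa L$.

*Step 2: low scores are rare.* Suppose that $i<\tau$ and $j\kappa L<\mathcal I_i\le(j+1)\kappa L$, where $(j+2)\kappa<\lambda F_T(R)$. By the greedy choice, the whole unlabeled set is then $(j+2)\kappa$-stuck, so $u_i\in A_{(j+2)\kappa}$. By Proposition 15 with $\varepsilon=\kappa$, the steps with this value of $j$ contribute at most

$$n^{-j\kappa}\,n^{1-\lambda\Gamma_T+(j+3)\kappa}$$

to $\sum_ie^{-\mathcal I_i}$. There are boundedly many such $j$. All other steps before $\tau$ have $\mathcal I_i\ge(\lambda F_T(R)-2\kappa)L$.

Write $\Gamma'=\min\{\Gamma_T,F_T(R)\}$. By (5), w.h.p.

$$\sum_{i<\tau}q_i=O\big(n^{1-\lambda\Gamma'+3\kappa}\big).$$

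By (4), w.h.p. fewer than $n^{1-\lambda\Gamma'+4\kappa}$ errors occur before $\tau$.

The vertices still unlabeled at $\tau$ form a $2\kappa$-stuck set, so there are at most $n^{1-\lambda\Gamma_T+3\kappa}$ of them. Counting all of them as errors proves (b). □

### B.3 Refinement and seed enlargement

*Proof of Theorem 5(c).* In the preceding proof, require also $9\kappa<\lambda D-1$. Proposition 15 then gives $|A_{2\kappa}|\le n^{1-\lambda D+9\kappa}<1$. So w.h.p. Phase II labels every vertex before $\tau$, and it leaves at most $m$ errors in each neighborhood. These errors change each log-likelihood ratio in Phase III by at most $2\rho m$.

Add a vertex with label $a$ at a fixed location. Let $\Lambda$ be its log-likelihood ratio of $b$ against $a$, computed from the true labels of all its neighbors. The Poisson exponential formula gives

$$\mathbb Ee^{t\Lambda}=\exp\Big(-\lambda L\sum_c\pi_c\int\big(1-e^{-K^t_{ba,c}}\big)\Big),$$

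which is at most $n^{-\lambda D}$ for the best $t\in[0,1]$. Hence $\mathbb P(\Lambda\ge-2\rho m)\le e^{2\rho m}n^{-\lambda D}=o(1/n)$. The Mecke equation and a union bound over labels finish the proof. □

**Lemma 16 (Enlargement).** *Started from the true labels on $[-r,r]^d$, the optional enlargement makes no error w.h.p.*

*Proof.* Use Lemma 13 with $R=r$ and $s=\lambda F_T(r)/2$. The ball $B(0,\log L)$ meets $n^{o(1)}$ cells. So w.h.p. none of them is thin, and the ball contains $n^{o(1)}$ vertices.

When $u$ is labeled, all vertices closer to the origin have been labeled, and $\|u\|>r$. Lemma 13 therefore applies with $z=(1-r/\|u\|)u$. By (5), the first error occurs at $u$ with probability at most $kn^{-s}$. Sum over $u$. □

## C LOWER BOUNDS

Composing a scheme's output with a fixed permutation gives another scheme. It thus suffices to count errors against $\sigma^*$ itself.

Let $q_i$ now denote the error probability at step $i$ given $\mathcal G_i$. Conditionally on $\mathcal G_i$, the label of $u_i$ still has its prior distribution. Let $p^{(i)}_a$ be the conditional density of the weights between $u_i$ and $S_i$ when that label is $a$. With $\pi_{\min}=\min_c\pi_c$, every pair $a\ne b$ gives

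$$q_i\ge\pi_{\min}\int\min\big(p^{(i)}_a,p^{(i)}_b\big).\tag{6}$$

Take $T=[0,1]$. On the event (3), Lemma 11 yields

$$q_i\ge\exp\big(-\bar{\mathcal I}_{S_i}(u_i)-O(\sqrt L)\big).\tag{7}$$

*Proof of Theorem 5(a).* Fix $\delta>0$ with $5\delta<\min\{\varepsilon,1-\lambda\Gamma\}$. Choose a pocket with $\lambda(\operatorname{cost}+\operatorname{level})\le\lambda\Gamma+\delta$. Take $\eta$ from Lemma 12 with tolerance $\delta$. Cover $U+B(0,r+1)$ by finitely many disjoint cubes of diameter $\eta$, and call a cube *inner* if it meets $U$.

Place $\Omega(n/L)$ disjoint translates of this configuration outside $B(0,L)$. Call a translate *realized* if its inner cubes contain at least one vertex in total, and each of its other cubes satisfies

$$|V_c\cap Q|\le\lambda\pi_cL\int_Qf_c\qquad\text{for all }c.$$

By (2), independence of the cubes, and convexity of $h$, this has probability at least $n^{-\lambda\operatorname{cost}-o(1)}$. Different translates are independent. So w.h.p. at least $n^{1-\lambda\operatorname{cost}-\delta}$ of them are realized.

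In a realized translate, let $u_i$ be the first vertex selected from the inner cubes, and choose $x\in U$ in its cube. At that time $S_i$ has no vertex in any inner cube. The upper bound of Lemma 12, with $g=f\mathbf 1_{U^c}$, gives

$$\bar{\mathcal I}_{S_i}(u_i)\le(\lambda\operatorname{level}+\delta)L.$$

By (7), w.h.p. $\sum_iq_i\ge n^{1-\lambda\Gamma-4\delta}$. The second inequality of (4) concludes the proof. □

*Proof of Proposition 10.* Put $\tilde K=-\log(1-\pi_{\rm wit}(1-e^{-K}))$ and $Y_i=\sum_{v\in S_i}\tilde K(v-u_i)$. Each pair of vertices appears in at most one $Y_i$. Hence $\sum_iY_i$ is at most the sum of $\tilde K(u-v)$ over all unordered pairs. By the Mecke equation, that sum has mean $\lambda n\cdot\lambda LF_{\rm loc}$ and variance $O(nL^2)$.

Fix $\delta>0$ with $3\delta<\min\{\varepsilon,1-\lambda F_{\rm loc}\}$. There are $(1+o(1))\lambda n$ steps, so w.h.p. $\Omega(n)$ of them have $Y_i\le(\lambda F_{\rm loc}+\delta)L$. By (3), we can choose $\Omega(n/L)$ of these steps whose vertices are at mutual distances greater than $2r$.

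Condition on $V$ and the order, and let $a,b$ be the two rarest labels. For the chosen steps, the right sides of (6) depend on disjoint sets of labels. They are therefore independent variables in $[0,1]$.

The mean of each is the same overlap integral for the joint laws of the neighbors' labels and weights. A neighbor contributes the affinity

$$1-\pi_{\rm wit}+\pi_a\phi_t(P_{\rm in},P_{\rm out})+\pi_b\phi_{1-t}(P_{\rm in},P_{\rm out}).$$

This is convex in $t$ and, by balance, symmetric about $1/2$. Its minimum is $e^{-\tilde K}$. By Lemma 11, each mean is at least $\exp(-Y_i-O(\sqrt L))$. Chebyshev's inequality gives $\sum_iq_i\ge n^{1-\lambda F_{\rm loc}-2\delta}$ w.h.p., and (4) gives the error bound.

For $k\ge3$ we have $\pi_{\rm wit}\le2/3$. Wherever $K>0$, strict convexity of the exponential gives $\tilde K<\pi_{\rm wit}K$. The inequality $-\log(1-z)<2z$ on $(0,2/3]$ gives $\tilde K<2\pi_{\rm wit}(1-e^{-K})$. Integration yields $F_{\rm loc}<\min\{F,D\}$. □

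## D THE VARIATIONAL PROBLEM

This appendix is deterministic and does not use Appendices B and C. Its basic tool is the inequality

$$h(f)+zf\ge1-e^{-z}\qquad(z\ge0,\ 0\le f\le1),\tag{8}$$

with equality at $f=e^{-z}$.

### D.1 General bounds

*Proof of Proposition 6.* Take $U=B(0,2R)$ and $f\equiv1$. Each $x\in U$ lies on the boundary of a ball of radius $R$ contained in $U$. Hence $\Gamma\le\Psi(0;1-\mathbf 1_{B(Re,R)})$, and the right side tends to $F$ as $R\to\infty$.

Next let $(a,b,t_*)$ attain the min–max defining $D$, so that $0<t_*<1$. Take $U=\{0\}$ and $f_c=\exp(-K^{t_*}_{ab,c})$. The first-order condition at $t_*$ says that the concave function $t\mapsto\sum_c\pi_c\int f_cK^t_{ab,c}$ has derivative zero at $t_*$. It is therefore maximal there. Equality in (8) now gives $\Gamma\le D$.

For the lower bounds, fix a pocket and $\theta>0$. Let $x_+$ and $x_-$ maximize and minimize the first coordinate on $U$. The open half-spaces $H_\pm$ beyond these points are disjoint from each other and from $U$. Let $(a,b)$ attain the minimum in $\Psi_T(x_+;f\mathbf 1_{U^c})$. For every $t\in T$, (8) and radial symmetry give

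$$\sum_c\pi_c\int_{H_+}h(f_c)+\frac\theta2\operatorname{level}_T\ge\frac12\sum_c\pi_c\int\big(1-e^{-\theta K^t_{ab,c}/2}\big).$$

Maximize over $t$ and add the corresponding bound for $H_-$. This gives

$$\operatorname{cost}+\theta\operatorname{level}_T\ge D_T(\theta/2).$$

With $\theta=1$ we obtain $\Gamma\ge D(1/2)$. Also $D(1/2)>D/2$, since $1-e^{-z/2}>(1-e^{-z})/2$ for $z>0$. Finally, concavity and nonnegativity in $t$ imply $K^t_{ab,c}\le2K^{1/2}_{ab,c}$, so $D_T(2)\ge D$. The choice $\theta=4$ proves the last assertion. □

### D.2 Symmetric models

*Proof of Theorem 8.* We first reduce to a single density $f$. Define

$$\mathcal V(U,f):=\int h(f)+\sup_{x\in U}\int_{U^c}K(y-x)f(y)\,dy,\qquad\gamma:=\inf_{U,f}\mathcal V(U,f).$$

Only $a$ and $b$ are witnesses for the pair $(a,b)$. For the two rarest labels, the function $t\mapsto\pi_aK^t_{ab,a}+\pi_bK^t_{ab,b}$ is concave and, by balance, symmetric about $1/2$. The same is true with $1-e^{-K^t}$ in place of $K^t$. Any other pair has at least as large a value at $t=1/2$. This proves the formulas for $F$ and $D$. Giving the two rarest labels the density $f$, and all others the density $1$, shows that $\Gamma\le\pi_{\rm wit}\gamma$.

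Conversely, $h$ is a decreasing bijection of $[0,1]$. Given $(f_c)$, define $f$ by

$$h(f)=\min\Big\{1,\ \pi_{\rm wit}^{-1}\sum_c\pi_ch(f_c)\Big\}.$$

For any pair, convexity gives $h\big((\pi_af_a+\pi_bf_b)/(\pi_a+\pi_b)\big)\le h(f)$. Hence $\pi_af_a+\pi_bf_b\ge\pi_{\rm wit}f$. It follows that $\operatorname{cost}+\operatorname{level}_{1/2}\ge\pi_{\rm wit}\mathcal V(U,f)$. Since $\Gamma_{1/2}\le\Gamma$, we conclude that

$$\Gamma_{1/2}=\Gamma=\pi_{\rm wit}\gamma.$$

For a probability measure $\mu$ on $U$, bound the supremum in $\mathcal V$ from below by the $\mu$-average. Then (8) gives

$$\mathcal V(U,f)\ge\int_{U^c}\big(1-e^{-K*\mu}\big).\tag{9}$$

By Proposition 6, parts (i) and (ii) require only lower bounds on $\mathcal V$.

**(i) Weak witnesses.** Put $m_0=\int K_0$ and $\eta=m_0/(4\pi(2r)^{d-1})$. A slab of width $\eta\alpha$ then has $K_0$-mass at most $m_0\alpha/(4\pi)$. Partition $\mathbb R^d$ into cubes of diameter $\eta$. Let $C$ be the number of cubes within distance $2r$ of a given one.

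Let $\xi$ be a uniform unit vector, and let $x_\xi$ maximize $\langle\cdot,\xi\rangle$ on $U$. The maximizer is almost surely unique, because the support function of $U$ is differentiable almost everywhere. Let $\mu$ be the law of $x_\xi$, and put $\Sigma=\sum_Q\mu(Q)^2$. Then

$$\int(K_0*\mu)^2\le m_0\,(\mu\otimes\mu)\{\|x-x'\|\le2r\}\le Cm_0\Sigma.\tag{10}$$

Suppose $x_\xi\in Q$ with $\mu(Q)>0$. For $d\ge2$, a spherical cap of angular radius $\alpha\le\pi/2$ has normalized measure at most $\alpha/\pi$. So there is a direction $\xi'$ with $x_{\xi'}\in Q$ whose angle $\alpha$ to $\xi$ is at least $\mu(Q)$. Since $\langle x_{\xi'}-x_\xi,\xi\rangle\le0$,

$$\langle x_{\xi'}-x_\xi,\xi'\rangle\le\langle x_{\xi'}-x_\xi,\xi'-\xi\rangle\le\eta\alpha.$$

Thus $U-x_\xi$ avoids both $\{\langle y,\xi\rangle>0\}$ and $\{\langle y,\xi'\rangle>\eta\alpha\}$. Without the offset $\eta\alpha$, the union of these half-spaces would have $K_0$-mass $m_0(\frac12+\frac\alpha{2\pi})$. The offset removes at most $m_0\alpha/(4\pi)$. Averaging over $\xi$ gives

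$$\int_{U^c}K_0*\mu\ge m_0\Big(\frac12+\frac\Sigma{4\pi}\Big).\tag{11}$$

Insert (10) and (11) into (9), using $1-e^{-z}\ge z-z^2/2$:

$$\mathcal V(U,f)\ge\beta m_0\Big(\frac12+\frac\Sigma{4\pi}-\frac{\beta C\Sigma}2\Big).$$

For $\beta\le\beta_1:=1/(2\pi C)$, the right side is at least $\frac12\int K$.

**(ii) Strong witnesses.** Let $x,x'\in U$ attain the diameter $\delta$ of $U$. Put $w=1-e^{-K/2}$ and $\Delta(z)=\|w-w(\cdot-z)\|_2$. Take $\mu$ uniform on $x,x'$. Expanding (9) and using $1-e^{-K}=2w-w^2$ gives

$$\mathcal V(U,f)\ge\int(1-e^{-K})+\frac12\Delta(x'-x)^2-|U|.\tag{12}$$

*Small pockets.* Let $A=\{K_0>0\}$. The function $z\mapsto|A\triangle(A+z)|$ is subadditive and equals $2|A|$ for $\|z\|>2r$. It is therefore at least $c\|z\|$ for $\|z\|\le1$, with some $c>0$. Choose $\delta_0\in(0,1]$ with $\sqrt{c\delta_0/2}\ge3\delta_0$. Since $w\to\mathbf 1_A$ in $L^2$ as $\beta\to\infty$, for large $\beta$ we have

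$$\Delta(z)\ge2\delta_0\qquad\text{whenever }\delta_0/2\le\|z\|\le\delta_0.$$

If $0<\delta\le\delta_0$, choose an integer $j$ with $j\delta\in[\delta_0/2,\delta_0]$. The triangle inequality gives $\Delta(x'-x)\ge2\delta_0/j\ge2\delta$. Since $|U|\le\delta^d\le\delta^2$, (12) yields $\mathcal V\ge\int(1-e^{-K})$. The same conclusion is immediate for $\delta=0$.

*Large pockets.* Suppose $\delta>\delta_0$, and take the first axis parallel to $x'-x$. Then $U$ lies in the slab between $x$ and $x'$. Let $x''\in U$ maximize the second coordinate. Three disjoint regions avoid $U$: the two half-spaces outside the slab, and the part of the slab with $y_2>x_2''$.

Up to reflection in the first coordinate, the third region contains $x''+H$, where $H=\{0<y_1<\delta_0/2,\ y_2>0\}$. Give each of the three points weight $1/3$ in (9). Then

$$\mathcal V(U,f)\ge\int(1-e^{-K/3})+\int_H(1-e^{-K/3}).$$

The right side does not depend on the pocket, and it tends to $|A|+|A\cap H|$ as $\beta\to\infty$. Since $A$ is radial, $|A\cap H|>0$. For large $\beta$ the bound therefore exceeds $|A|\ge\int(1-e^{-K})$. This proves the existence of $\beta_2$.

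*The explicit constant.* Let $K_0=\mathbf 1_B$ with $B=B(0,r)$, and let $\beta\ge4\log3$.

Suppose first that $\delta\le r$. The set $B\setminus(B+x'-x)$ has the volume of a central slab of $B$ of width $\delta$, which is at least $\delta|B|/(2r)$. With the isodiametric inequality, this gives

$$\frac12\Delta(x'-x)^2\ge\Big(\frac89\Big)^2\frac\delta{2r}|B|\ge\Big(\frac\delta{2r}\Big)^d|B|\ge|U|.$$

So (12) suffices.

If $\delta>r$, add a fourth point that minimizes the second coordinate on $U$. The outward half-balls at $x$ and $x'$ have total volume $|B|$. The outward half-ball at each of the other two points meets the slab in volume at least $|B|/4$, because the slab contains its center and has width greater than $r$. These four regions are disjoint and avoid $U$. Equal weights in (9) give

$$\mathcal V(U,f)\ge\frac32|B|\big(1-e^{-\beta/4}\big)\ge|B|\ge\int(1-e^{-K}).$$

**(iii) Droplets.** By scaling, take $r=1$. Let $U=B(0,R)$ with $R$ large, and let $f=1-\psi$, where

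$$\psi(y)=\frac\beta{\pi R}\sqrt{1-s^2}\quad\text{if }\|y\|=R+s,\ 0<s<1,$$

and $\psi=0$ otherwise. Since $h(1-\psi)=\psi^2/2+O(\psi^3)$,

$$\int h(f)=\frac{2\beta^2}{3\pi R}+o(1/R).$$

Let $x\in\partial U$. At tangential distance $z$ from $x$, the circle $\partial U$ lies $z^2/(2R)+O(R^{-3})$ below its tangent. The arc of radius $R+s$ inside $B(x,1)$ has length $2\sqrt{1-s^2}+o(1)$. Hence

$$|B(x,1)\setminus U|=\frac\pi2+\frac1{3R}+o(1/R),\qquad\int_{B(x,1)}\psi=\frac{4\beta}{3\pi R}+o(1/R).$$

Now move $x$ a distance $a$ toward the center. The first quantity is nonincreasing in $a$. For $a\le1/2$ it falls at a rate equal to the length of the common chord of the two circles, which is at least $1$. It therefore falls by at least $\min\{a,1/2\}$. The second quantity changes by only $O(\min\{a,1/2\}/R)$. So for large $R$ the supremum in $\mathcal V$ is attained on $\partial U$, and

$$\mathcal V(U,f)=\frac{\beta\pi}2+\frac\beta{3R}\Big(1-\frac{2\beta}\pi\Big)+o(1/R).$$

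For $\beta>\pi/2$ and large $R$, this is less than $\beta\pi/2=\frac12\int K$. Thus $\Gamma<F$. For $\beta\le\beta_*$ we also have $F\le D$, which proves (iii). □
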